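# Near-Optimal Multi-Row Placement of Bounded-Width Cells with Almost Fixed Ordering

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the placement of standard cells in all rows of a chip at once, minimizing the weighted bounding box netlength (horizontal plus vertical). Each cell is one row high, at most $w$ sites wide, and assigned to a row segment. It may slide arbitrarily far within this segment, be flipped, and change its order with cells at most $d$ places away in a given list. Pins lie on sites, and fixed pins lie outside the segments. The problem is *NP*-hard even for $w=2$ and $d=0$.

For fixed $w$, $d$ and $\varepsilon>0$ we give a deterministic $(1+\varepsilon)$-approximation algorithm whose running time is polynomial in the number of sites and pins. The netlist, the net weights and the number of rows are arbitrary. For $d=0$ the degree of the polynomial is an absolute constant.

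## 1. Introduction

Detailed placement tools shorten the wiring of a row-based design by sliding cells, flipping them, and permuting neighbouring cells. Usually these operations are applied one after another, to a small part of the chip at a time. We ask how well they can be optimized jointly over the whole chip.

The chip has $k$ rows with sites $0,\dots,W-1$. Consecutive rows have distance $h\ge1$, measured in site widths. We are given disjoint *segments*, i.e. intervals of sites within a row. Each segment has a list of cells $C_1,C_2,\dots$ which fit into it and have integral widths $1\le w(C_i)\le w$. It also has a partial order $\prec$ on these cells with

$$j-i>d\ \Longrightarrow\ C_i\prec C_j\ \Longrightarrow\ i<j .$$

A feasible placement $p$ gives each cell a leftmost site $p(C)$ and an orientation; flipping may be forbidden for some cells. The cells must lie in their segments without overlap, and $C$ must be to the left of $C'$ if $C\prec C'$.

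A pin $\pi$ of a cell $C$ has an offset $o\in\{0,\dots,w(C)-1\}$. Its position $p(\pi)$ is $p(C)+o$, or $p(C)+w(C)-1-o$ if $C$ is flipped. Fixed pins lie on sites outside the segments, for example on macros or pads. Given nets $N$ with weights $\tau(N)>0$, we want to minimize the weighted sum $L(p)$ of the half perimeters of their bounding boxes. We refer to this as the Almost Ordered Rows Problem (AORP). Its size $n$ is the number of sites and pins plus the encoding length of $\tau$ and $h$.

For $d=0$ and without flipping, the problem is well understood. A single row is solved by the Clumping Algorithm of Kahng, Tucker and Zelikovsky [15], for which Brenner and Vygen [4] gave faster implementations; see also [16]. For all rows together one obtains the dual of a minimum cost flow problem [20]. With polynomially bounded integral data this can now be solved in near-linear expected time [21].

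Flipping and reordering destroy convexity, and flipping alone is *NP*-hard [6]. Earlier approaches include heuristics [18], mixed integer programming for flipping [19], and dynamic programming for one row [22] or a few rows [12]. We know of no earlier approximation scheme for the whole chip. Iterating an exact method for a few rows does not give one. For example, let $h=1$ and stack $k$ cells of unit width, joined consecutively by nets of weight 1. Join the first cell by a net of weight $\frac12$ to a fixed pin at distance $k^2$ in its row. No change that leaves some row untouched is an improvement, although sliding the whole stack reduces the netlength from $\Theta(k^2)$ to $\Theta(k)$.

We show that a placement within a factor $1+\varepsilon$ of the optimum of the AORP can be found deterministically in time

$$(2^dn)^{O((d+1)^5w^2/\varepsilon^2)},\qquad\text{and for $d=0$ in time}\qquad (w/\varepsilon)^{O(w^2/\varepsilon^2)}\,n^{O(1)}.$$

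No planarity, locality or degree bound is required of the netlist. In contrast, unrestricted two-dimensional placement with fixed pins is hard to approximate within a factor polynomial in the number of fixed pins [11]. The constants in our bounds are large, so the result concerns approximability rather than practical running time.

As in the shifting technique of Baker [2] and Hochbaum and Maass [14], we cut the chip into strips of constantly many rows. If cells could move only a bounded distance, the nets between strips could simply be ignored. Since cells can slide across the whole chip, we coordinate the strips by net weights instead. This produces many placements which agree only on average.

The main step is to turn them into one feasible placement that follows their average on a large scale and copies one of them on a small scale. Such *laminates* are familiar from the calculus of variations [7]. We construct them subject to disjointness constraints, with an error that does not depend on the number of placements combined.

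## 2. Notation

We discard nets whose pins are all fixed or all on one cell, since their length is constant. Let $s(N)$ be the difference between the highest and the lowest row number of a pin of $N$. Every remaining net has length at least $\max\{1,s(N)\}$. Hence the optimum netlength $\mathrm{OPT}$ satisfies

$$\Omega:=\sum_N\tau(N)(s(N)+1)\le2\,\mathrm{OPT}.$$

The vertical netlength $V:=h\sum_N\tau(N)s(N)$ does not depend on the placement. We abbreviate

$$K:=(d+1)w,\qquad \gamma:=2^{19}(d+1)^3K^2 .$$

Suppose that the rows are partitioned into *strips* of at most $H$ consecutive rows. An *end* is a triple $e=(N,\sigma,B)$, where $\sigma\in\{+1,-1\}$ and $B$ is a strip containing a fixed or movable pin of $N$. We define:

- $f_e(p):=\max\{\sigma\,p(\pi):\pi\text{ is a pin of }N\text{ in }B\}$;
- $\tau_e:=\tau(N)$;
- $r_e$ is the number of rows of $B$ containing a pin of $N$.

If $E(N,\sigma)$ denotes the set of ends with given $N$ and $\sigma$, then

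$$L(p)=V+\sum_{N,\sigma}\tau(N)\max_{e\in E(N,\sigma)}f_e(p).$$

An end is *cut* if its net has pins in more than one strip. The strips can be chosen such that

$$\sum_e\tau_er_e\le2\Omega\qquad\text{and}\qquad\sum_{e\text{ cut}}\tau_e\le\frac{4\Omega}{H}.\tag{1}$$

The first inequality always holds. For the second, put a boundary after every $H$-th row and try all $H$ offsets. On average $N$ crosses $s(N)/H$ boundaries. A net crossing $b\ge1$ boundaries has at most $2(b+1)\le4b$ ends. So the best offset satisfies (1).

For each end $e$ there is a set $\mathcal C_e$ of at most $(d+1)r_e$ cells such that $f_e(p)$ is always attained at a fixed pin or at a pin of a cell in $\mathcal C_e$. Indeed, let $\sigma=+1$. In each row, consider the rightmost segment with a pin of $N$, and the last cell $C_j$ in its list that has such a pin. Among the cells of this row, only $C_{j-d},\dots,C_j$ can attain the maximum. The case $\sigma=-1$ is symmetric.

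A *price vector* $\lambda\ge0$ distributes the net weights among the ends, i.e. $\sum_{e\in E(N,\sigma)}\lambda_e=\tau(N)$ for all $N$ and $\sigma$. Then

$$g_\lambda(p):=V+\sum_e\lambda_ef_e(p)\le L(p).$$

Each $f_e$ depends on one strip only, so $g_\lambda$ can be minimized strip by strip.

## 3. The Lamination Algorithm

We may assume that $1/\varepsilon\ge2$ is an integer. Set $\delta:=\varepsilon/10$ and $\eta:=\delta/W^2$. Let $P$ and $T$ be the smallest powers of two with $P\ge16\gamma/\delta$ and $T\ge4kW^2/\delta^2$. Finally, let

$$H:=16P/\delta=O((d+1)^5w^2/\varepsilon^2).$$

LAMINATION ALGORITHM

*Input:* An instance of the AORP and $\varepsilon$.

*Output:* A feasible placement.

① Choose strips of at most $H$ rows satisfying (1). Set $S_e:=0$ for all ends $e$.

② **For** $i=1,\dots,T$:
  Let $\lambda^i$ be the price vector proportional to $(1+\eta)^{S_e}$ within each set $E(N,\sigma)$.
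  Set $p_i:=$ STRIPS$(\lambda^i)$.
  Set $S_e:=S_e+f_e(p_i)$ for all ends $e$.

③ Assign $p_1,\dots,p_T$ to the leaves of a complete binary tree, whose root has depth 0.
  **For** each inner node, in bottom-up order:
  Let $j$ be its depth, and let $u,v$ be the placements of its children.
  Assign MIX$(u,v,2^{\lfloor j/4\rfloor}P)$ to the node.

④ Return the placement of the root.

The procedure STRIPS$(\lambda)$ returns a feasible placement $p$ with

$$g_\lambda(p)\le\min_qg_\lambda(q)+\delta\Omega.\tag{2}$$

We give two implementations in Sections 6 and 7. The procedure MIX is described in Section 4. It uses a sample space of polynomial size, from which we pick a point deterministically in Section 5.

**Theorem 3.1** *For every instance of the* AORP*, the* LAMINATION ALGORITHM *returns a feasible placement of netlength at most $\mathrm{OPT}+\frac\varepsilon2\Omega\le(1+\varepsilon)\mathrm{OPT}$.*

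The proof takes the next two sections.

## 4. Mixing two placements

Averaging two placements can create overlaps, and it puts the pins of a cell with two different orientations at positions they cannot take. The following lemma provides a substitute for the average. Its error has two parts: one is large but has mean zero, and the other is small in expectation.

**Lemma 4.1** *Let $u,v$ be feasible placements and let $P\ge2K$ be a power of two. There are a random feasible placement $z=$* MIX$(u,v,P)$ *and random variables $X_e,Y_e$ such that, for every end $e$,*

$$f_e(z)\le\tfrac12\big(f_e(u)+f_e(v)\big)+X_e+Y_e,$$

$$\mathbb E X_e=0,\qquad|X_e|\le2P,\qquad Y_e\ge0,\qquad\mathbb E Y_e\le\gamma r_e/P .$$

*All outcomes can be listed in time polynomial in $n$ and $P$.*

**Proof:** We proceed in five steps.

*1. A random substitute for the mean.*

For $j=-W,\dots,W$, choose $\alpha_j$ and $\beta_j$ uniformly from $\{jP,\dots,jP+P-1\}$, such that all these variables are pairwise independent. A sample space of size $O((P+W)^2)$ suffices: evaluate a random affine function at distinct elements of a field of characteristic two with at least $\max\{P,4W+2\}$ elements, and keep $\log_2P$ bits of each value. Define

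$$\Psi(a,b):=\max_j\min\{a-\alpha_j,\ b+\beta_j\},$$

$$\Psi'(a,b):=a+b-\Psi(a,b)=\min_j\max\{b+\alpha_j,\ a-\beta_j\}.$$

For $a,b\in[0,W]$, both values differ from $\frac{a+b}2$ by less than $P$. Indeed, each minimum in $\Psi$ is at most $\frac{a+b}2+\frac{\beta_j-\alpha_j}2$. For $j=\lfloor\frac{a-b}{2P}\rfloor$, both of its arguments exceed $\frac{a+b}2-P$.

Let $\Phi_0$ be $\Psi$ or $\Psi'$, according to an independent fair coin, and put $\Phi:=\Phi_0-\Phi_0(0,0)$. Then:

(a) $\Phi$ is nondecreasing in both arguments, $\Phi(a+c,b+c)=\Phi(a,b)+c$, and $\Phi(c,c)=c$. Consequently $\Phi$ is 1-Lipschitz in the maximum norm.

(b) For $a,b\in[0,W]$ we have $\mathbb E\,\Phi(a,b)=\frac{a+b}2$ and $|\Phi(a,b)-\frac{a+b}2|\le2P$.

The *terms* of $\Phi$ are the $4W+2$ affine functions in the formula for $\Phi_0$, each decreased by $\Phi_0(0,0)$. A term has the form $a+c$ or $b+c$, and at every point $\Phi$ agrees with some term.

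*2. Good and bad cells.*

For a cell $C$, let $\xi_C:=(u(C),v(C))$, and call $t(C):=\Phi(\xi_C)$ its *target*. A term $\theta$ is *close* to $C$ if $|\theta(\xi_C)-t(C)|\le2K$.

The *neighbourhood* of $C_i$ consists of the cells $C_j$ of its segment with $|j-i|\le4d$. A cell is *bad* if its neighbourhood contains cells $C,C'$, possibly equal, for which there are two different terms $\theta$ close to $C$ and $\theta'$ close to $C'$ with

$$|\theta(\xi_C)-\theta'(\xi_{C'})|\le4K.\tag{3}$$

All other cells are *good*.

Fix the outcome of the coin. If a term is close to $C$, then its variable $\alpha_j$ or $\beta_j$ differs from $\frac{u(C)-v(C)}2$ by less than $P+2K\le2P$. This leaves at most five values of $j$. Hence there are at most ten candidate terms for $C$, and they do not depend on the values of the variables.

For two different terms, $\Phi_0(0,0)$ cancels in (3). What remains is a constant plus a signed sum of two independent uniform variables. So (3) has probability at most $(8K+1)/P$, and each cell is bad with probability at most

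$$\big(10(8d+1)\big)^2\,\frac{8K+1}{P}\le\frac{2^{16}(d+1)^2K}{P}.\tag{4}$$

The cells in the neighbourhood of a good cell have two properties:

(c) Exactly one term $\theta_C$ is close to $C$, and $\Phi=\theta_C$ at all points within distance $K$ of $\xi_C$ in the maximum norm.

(d) For $C\ne C'$, either $\theta_C=\theta_{C'}$ or $|t(C)-t(C')|>4K$. In both cases the two cells are disjoint when put at their targets.

For (c), note that two close terms would satisfy (3) with $C=C'$. Moreover, by the Lipschitz property, any term that agrees with $\Phi$ at a point within distance $K$ of $\xi_C$ is close to $C$. The alternative in (d) is the failure of (3). If $\theta_C=\theta_{C'}$, then the two targets have the same difference as the positions in $u$ or in $v$, which gives disjointness.

*3. The targets of the good cells are compatible.*

Fix a segment. By (a), $C\prec C'$ implies $t(C')\ge t(C)+w(C)$. Sorting by targets, with ties broken arbitrarily, therefore gives a linear extension of $\prec$. We call it the *target order*.

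Let $\ell_0(C)$, $\ell_u(C)$, $\ell_v(C)$ and $\ell_t(C)$ be the total width of the cells of the segment preceding $C$ in the list, in $u$, in $v$ and in the target order, respectively. Each of the last three differs from $\ell_0(C)$ by at most $dw\le K$.

Let $y^-$ be the first site of the segment, and let $y^+-y^-$ be its number of unoccupied sites. Positions in a given order are feasible if and only if the numbers "position minus preceding width" are nondecreasing in this order and lie in $[y^-,y^+]$. We compare

$$y(C):=t(C)-\ell_t(C)\qquad\text{and}\qquad\hat y(C):=\Phi\big(u(C)-\ell_u(C),\ v(C)-\ell_v(C)\big).$$

By (a) and the feasibility of $u$ and $v$,

$$\hat y(C)\in[y^-,y^+],\qquad C\prec C'\Rightarrow\hat y(C)\le\hat y(C'),\tag{5}$$

$$|\hat y(C)-(t(C)-\ell_0(C))|\le K,\qquad|\hat y(C)-y(C)|\le2K.\tag{6}$$

We claim that every good cell $A=C_i$ satisfies

$$\min_{|j-i|\le d}\hat y(C_j)\ \le\ y(A)\ \le\ \max_{|j-i|\le d}\hat y(C_j).\tag{7}$$

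By symmetry between $u$ and $v$, assume $\theta_A(a,b)=a+c$. After adding $\ell_0(A)$ to both arguments in the definition of $\hat y(A)$, we can apply (c). This gives $\hat y(A)=t(A)-\ell_u(A)$.

Suppose $y(A)>\hat y(A)$. Then some cell $C$ precedes $A$ in $u$ but follows it in the target order. The two cells are incomparable, so they are at most $d$ places apart, and $|\ell_0(C)-\ell_0(A)|\le K$. Their terms differ, since otherwise the targets would be ordered as in $u$. Thus (d) yields $t(C)>t(A)+4K$, and by (6)

$$\hat y(C)\ge t(C)-\ell_0(C)-K>t(A)-\ell_0(A)+2K>y(A).$$

This proves the upper bound in (7). If $y(A)<\hat y(A)$, then some $C$ follows $A$ in $u$ and precedes it in the target order. The same estimates with reversed signs give $\hat y(C)<y(A)$. This proves the claim.

In particular, $y(A)\in[y^-,y^+]$ for good $A$. Next, let $A=C_i$ and $A'=C_j$ be good, with $A$ before $A'$ in the target order. Then

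$$y(A)\le y(A').\tag{8}$$

If $j-i>3d$, this follows from (5) and (7). Otherwise, all cells from $A$ to $A'$ in the target order have indices in $[i-d,i+4d]$. By (d) they are pairwise disjoint at their targets. Hence $t(A')-t(A)\ge\ell_t(A')-\ell_t(A)$, which is (8).

For arbitrary cells, with $C$ before $C'$ in the target order, we still have

$$y(C)\le y(C')+4K.\tag{9}$$

If $C\prec C'$, this follows from (5) and (6). Otherwise the cells are at most $d$ places apart, so $\ell_t(C')-\ell_t(C)\le3K$, while $t(C)\le t(C')$.

*4. The placement $z$.*

Referring to the target order, define

$$y_1(C):=\max\big(\{y^-\}\cup\{y(C'):C'\text{ equal to or before }C\}\big),$$

$$y_2(C):=\min\big(\{y^+\}\cup\{y(A):A\text{ good, and equal to or after }C\}\big),$$

$$z(C):=\ell_t(C)+\min\{y_1(C),y_2(C)\}.$$

Both $y_1$ and $y_2$ are integral and nondecreasing, and their minimum lies in $[y^-,y^+]$. Hence $z$ is feasible.

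For a good cell, (8) gives $y_2(C)=y(C)\le y_1(C)$, so $z(C)=t(C)$. For any cell, (5), (6) and (9) give $y(C)\le y_1(C)\le y(C)+4K$ and $y_2(C)\ge y(C)-4K$. Thus $|z(C)-t(C)|\le4K$.

A good cell takes its orientation from $u$ if $\theta_C$ has the form $a+c$, and from $v$ otherwise. A bad cell takes it from $u$.

*5. The ends.*

By (a) and (c), the equation $z(\pi)=\Phi(u(\pi),v(\pi))$ holds for all fixed pins and all pins of good cells. For a pin of a bad cell $C$, the right-hand side lies in $[t(C),t(C)+w(C)-1]$. So the two sides differ by at most $4K+w\le5K$.

For $e=(N,\sigma,B)$, set $Y_e:=5K$ if $\mathcal C_e$ contains a bad cell, and $Y_e:=0$ otherwise. Since $\Phi$ is monotone,

$$f_e(z)\le\sigma\,\Phi\big(\sigma f_e(u),\sigma f_e(v)\big)+Y_e .$$

Let $X_e$ be the first summand on the right minus $\frac12(f_e(u)+f_e(v))$. The assertions on $X_e$ follow from (b). The bound on $\mathbb E Y_e$ follows from (4) and $|\mathcal C_e|\le(d+1)r_e$. □

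## 5. Analysis of the netlength

For placements $p_1,\dots,p_T$ we write

$$\bar f_e:=\frac1T\sum_{i=1}^Tf_e(p_i),\qquad\Lambda:=V+\sum_{N,\sigma}\tau(N)\max_{e\in E(N,\sigma)}\bar f_e .$$

Since the averages are taken before the maxima, $\Lambda$ can be much smaller than every $L(p_i)$. Nevertheless, step ③ almost attains it.

**Theorem 5.1** *Let $T$ and $P\ge2K$ be any powers of two, and let the strips satisfy (1) for some $H$. For any feasible placements $p_1,\dots,p_T$, the outcomes of* MIX *in* ③ *can be chosen, in time polynomial in $n$, $P$ and $T$, such that the placement $p$ of the root satisfies*

$$L(p)\le\Lambda+16\Big(\frac\gamma P+\frac PH\Big)\Omega .$$

**Proof:** Write $P_j:=2^{\lfloor j/4\rfloor}P$. These parameters grow fast enough for the errors $Y_e$ to be summable over all depths. They also grow slowly enough for the variances of the errors $X_e$ to be summable.

For an inner node $\nu$ of depth $j(\nu)$, let $X_e^\nu$ and $Y_e^\nu$ be the variables of Lemma 4.1. Put

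$$M_e:=\sum_\nu2^{-j(\nu)}X_e^\nu,\qquad Z_e:=\sum_\nu2^{-j(\nu)}Y_e^\nu .$$

Applying the lemma from the root downwards gives $f_e(p)\le\bar f_e+M_e+Z_e$. An end that is not cut is the only element of its set $E(N,\sigma)$. Therefore

$$L(p)\le\Lambda+\sum_e\tau_eZ_e+\sum_{e\text{ not cut}}\tau_eM_e+\sum_{e\text{ cut}}\tau_e|M_e| .$$

Using $|M_e|\le2P+M_e^2/(8P)$ and (1), we obtain $L(p)\le\Lambda+8P\Omega/H+Q$, where

$$Q:=\sum_e\tau_eZ_e+\sum_{e\text{ not cut}}\tau_eM_e+\frac1{8P}\sum_{e\text{ cut}}\tau_eM_e^2 .$$

During ③ we evaluate $Q$ with $M_e$ and $Z_e$ summed over the nodes processed so far. Initially $Q=0$. At each node we list all outcomes of MIX and take one that minimizes the new value of $Q$.

The increase of $Q$ is then at most its expectation under a random outcome. Since $\mathbb E X_e^\nu=0$, Lemma 4.1 and (1) bound this expectation at depth $j$ by

$$2^{-j}\,\frac{2\gamma\Omega}{P_j}+\frac{4^{-j}(2P_j)^2}{8P}\cdot\frac{4\Omega}H .$$

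There are at most $2^j$ inner nodes of depth $j$. Moreover, $\sum_j1/P_j\le8/P$ and $\sum_j2^{-j}P_j^2\le P^2\sum_j2^{-j/2}\le4P^2$. So in the end $Q\le16\gamma\Omega/P+8P\Omega/H$. □

Merging solutions in pairs is also the pattern of swap rounding [5]. Step ② is the multiplicative weights method of Freund and Schapire [8], and we include its standard analysis.

**Lemma 5.2** *The placements computed in* ② *satisfy $\Lambda\le\frac1T\sum_{i=1}^Tg_{\lambda^i}(p_i)+2\delta\Omega$.*

**Proof:** Fix $N$ and $\sigma$, and let $e$ range over $E(N,\sigma)$. Put $\kappa:=\ln(1+\eta)\in[\eta/2,\eta]$.

Initially, $\ln\sum_e\exp(\kappa S_e)$ is at most $\ln k$. The values $f_e(p_i)$ lie in an interval of length $W$. By Hoeffding's lemma, iteration $i$ therefore increases this quantity by at most

$$\kappa\sum_e\frac{\lambda^i_e}{\tau(N)}f_e(p_i)+\frac{\kappa^2W^2}8 .$$

Its final value is at least $\kappa T\max_e\bar f_e$. Hence

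$$\max_e\bar f_e\le\frac1T\sum_i\sum_e\frac{\lambda_e^i}{\tau(N)}f_e(p_i)+\frac{\ln k}{\kappa T}+\frac{\kappa W^2}8 .$$

The last two summands are at most $\delta/2$ and $\delta/8$. Multiply by $\tau(N)$, sum over $N$ and $\sigma$, and use $\sum_N\tau(N)\le\Omega$. □

**Proof of Theorem 3.1:** By (2) and $g_\lambda\le L$, we have $g_{\lambda^i}(p_i)\le\mathrm{OPT}+\delta\Omega$ for all $i$. Lemma 5.2 gives $\Lambda\le\mathrm{OPT}+3\delta\Omega$. By Theorem 5.1 and the choice of $P$ and $H$, the output has netlength at most $\mathrm{OPT}+5\delta\Omega=\mathrm{OPT}+\frac\varepsilon2\Omega$. □

The same argument shows that independent strips yield an almost tight lower bound for the whole chip, whatever its size.

**Corollary 5.3** *For every instance of the* AORP*, every $H$, and strips satisfying (1),*

$$\Big(1-96\sqrt{\gamma/H}\Big)\mathrm{OPT}\ \le\ \max_\lambda\min_pg_\lambda(p)\ \le\ \mathrm{OPT}.$$

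**Proof:** The upper bound follows from $g_\lambda\le L$. For the lower bound, run ② on these strips with exact minimizers. Apply Lemma 5.2, which holds for any strips, and Theorem 5.1 with $\sqrt{\gamma H}\le P<2\sqrt{\gamma H}$. This gives

$$\mathrm{OPT}\le\max_\lambda\min_pg_\lambda(p)+\big(2\delta+48\sqrt{\gamma/H}\big)\Omega.$$

Now let $\delta$ tend to zero and use $\Omega\le2\,\mathrm{OPT}$. □

## 6. Analysis of the running time

It remains to implement STRIPS. We use dynamic programming, with partial orderings encoded as in the work of Balas and Simonetti [3].

**Lemma 6.1** *Let $\lambda$ be a price vector. Up to factors polynomial in $n$ and the encoding length of $\lambda$, we can minimize $g_\lambda$*

*(i) over all feasible placements in time $(2^dn)^{O(H)}$;*

*(ii) for $d=0$, over all feasible placements $p'$ with $|p'(C)-p(C)|\le R$ for all $C$, in time $((2R+1)(2w+1))^{O(H)}$. Here $p$ is a given feasible placement and $R$ a given integer.*

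**Proof:** We treat each strip separately. The *state* of a row at column $x$ consists of the set of its cells that start at or before $x$. If site $x$ is occupied, it also includes the occupying cell with its position and orientation.

From one column to the next, an unfinished cell must continue. Otherwise the site stays empty, or a new cell of the segment containing this site starts, provided that all its $\prec$-predecessors have been placed. At the last site of a segment, all its cells must be finished. The feasible placements of the strip correspond to paths through a layered digraph whose vertices are tuples of at most $H$ such states.

The tuple at column $x$ determines which pins of the strip lie to the right of $x$. Let $e=(N,\sigma,B)$. For $\sigma=+1$, the value $f_e$ counts the columns $x$ such that some pin of $N$ in $B$ lies to the right of $x$. For $\sigma=-1$, the value $-f_e$ counts those for which all these pins do. Thus the objective is a sum of vertex costs, and we need a shortest path in an acyclic digraph.

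It remains to count the states of a row at a given column. In (i), the started cells of the current segment are determined by the first missing cell of its list and a subset of the next $d$ cells. This gives at most $2^d(W+1)(2W^2+1)$ states.

In (ii), the started cells form a prefix of the row. This prefix contains every cell with $p(C)\le x-R$ and no cell with $p(C)>x+R$. These conditions, taken over all $x$, are equivalent to the displacement bound. They leave at most $2R+1$ prefixes. Only the last cell of the prefix can occupy $x$, so each prefix gives at most $2w+1$ states. □

**Theorem 6.2** *A $(1+\varepsilon)$-approximate solution of the* AORP *can be computed deterministically in time $(2^dn)^{O((d+1)^5w^2/\varepsilon^2)}$.*

**Proof:** We implement STRIPS by Lemma 6.1(i). Both $T$ and $P$ are polynomial in $n$, $d$, $w$ and $1/\varepsilon$. The exponents $S_e$ are integers of absolute value at most $TW$, so the prices are rationals of polynomial length. By Theorem 5.1, step ③ also takes polynomial time. The approximation ratio is given by Theorem 3.1. □

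## 7. Improved Implementation

We now assume $d=0$, so the ordering is fixed and cells slide and flip. In this case STRIPS can be implemented by local search, which removes $\varepsilon$ and $w$ from the exponent of $n$. The proof slices a long move into short ones, as is customary in discrete convex analysis [17]. A random offset makes it unlikely that a slice interferes with a flip.

**Lemma 7.1** *Let $d=0$, let $\lambda$ be a price vector, and let $R$ be a positive integer. For any feasible placements $p$ and $q$ there is a feasible placement $p'$ with $|p'(C)-p(C)|\le R$ for all $C$ and*

$$g_\lambda(p)-g_\lambda(p')\ \ge\ \frac{g_\lambda(p)-g_\lambda(q)-8w^2\Omega/R}{2W+2}.$$

**Proof:** Choose $\rho$ uniformly from $\{0,\dots,R-1\}$ and let $c_j:=\rho+jR$. For $j=-W-1,\dots,W$, let $\varphi_j$ be the projection of $\mathbb R$ onto $[c_j,c_{j+1}]$, and define

$$\Phi_j(a,b):=b+\varphi_j(a-b)-\varphi_j(0).$$

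Each $\Phi_j$ has property (a) of Section 4, and $|\Phi_j(a,b)-b|\le R$. The intervals $[c_j,c_{j+1}]$ cover $[-W,W]$, so

$$\sum_j\big(\Phi_j(a,b)-b\big)=a-b\qquad\text{for }a,b\in[0,W].\tag{10}$$

Let $q_j(C):=\Phi_j(q(C),p(C))$. The cell takes its orientation from $q$ if $c_j\le q(C)-p(C)<c_{j+1}$, and from $p$ otherwise. Since $p$ and $q$ have the same ordering, (a) shows that $q_j$ is feasible.

Call $C$ *critical* for $j$ if $q(C)-p(C)$ has distance less than $w$ from $c_j$ or from $c_{j+1}$. The expected number of indices for which $C$ is critical is at most $2(2w-1)/R\le4w/R$.

For a pin $\pi$ of $C$, the numbers $q(\pi)-p(\pi)$ and $q(C)-p(C)$ differ by less than $w$. If $C$ is not critical for $j$, they lie in the same linear piece of $\varphi_j$, and hence $q_j(\pi)=\Phi_j(q(\pi),p(\pi))$. This equation also holds for fixed pins. If $C$ is critical, both sides still lie in $[q_j(C),q_j(C)+w(C)-1]$. By monotonicity,

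$$f_e(q_j)\le\sigma\,\Phi_j\big(\sigma f_e(q),\sigma f_e(p)\big)+w\,\big|\{C\in\mathcal C_e:C\text{ is critical for }j\}\big| .$$

We sum over $j$ and use (10) and $|\mathcal C_e|\le r_e$ to obtain

$$\mathbb E\sum_j\big(f_e(q_j)-f_e(p)\big)\le f_e(q)-f_e(p)+\frac{4w^2r_e}R .$$

Multiplying by $\lambda_e\in[0,\tau_e]$ and summing over $e$ gives, by (1),

$$\mathbb E\sum_j\big(g_\lambda(q_j)-g_\lambda(p)\big)\le g_\lambda(q)-g_\lambda(p)+\frac{8w^2\Omega}R .$$

There are $2W+2$ indices $j$, so $p':=q_j$ is as required for some $\rho$ and $j$. □

**Theorem 7.2** *For $d=0$ and $\varepsilon\le\frac12$, a $(1+\varepsilon)$-approximate solution of the* AORP *can be computed deterministically in time $(w/\varepsilon)^{O(w^2/\varepsilon^2)}n^{O(1)}$.*

**Proof:** Let $R:=16w^2/\delta$. To implement STRIPS$(\lambda)$, start with any feasible placement $p$. Repeatedly replace it by the placement found by Lemma 6.1(ii).

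The quantity

$$\Delta:=g_\lambda(p)-\min_qg_\lambda(q)-\delta\Omega/2$$

is initially at most $2W\Omega$ and never increases. By Lemma 7.1, each iteration multiplies it by at most $1-\frac1{2W+2}$ as long as it is positive. After $\lceil(2W+2)\ln(4W/\delta)\rceil$ iterations we have $\Delta\le\delta\Omega/2$, which is (2).

Since $H=O(w^2/\varepsilon^2)$, each iteration respects the claimed time bound. The remaining steps are as in Theorem 6.2. □

## 8. Hardness

We conclude by showing why we approximate, and why the main restrictions of the AORP are needed. The reduction uses the known connection between flipping and cut problems [6].

**Theorem 8.1** *The* AORP *with unit weights is strongly NP-hard, both for $(w,d)=(2,0)$ and for $(w,d)=(1,1)$. Unless $\mathrm P=\mathrm{NP}$, it has no polynomial-time approximation scheme after any one of the following changes:*

*(i) $w$ is unbounded, even if $d=0$;*

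*(ii) only the horizontal netlength is counted, even if $(w,d)=(2,0)$;*

*(iii) cells may choose among the segments of their row, even if each row has just two cells, of unit width and in free order.*

**Proof:** Let $G$ be a graph with vertices $1,\dots,k$ and $m$ edges. Let $c$ be a positive integer and $h=1$. Row $i$ gets one segment, filled by one flippable cell of width $c+1$. For each edge $\{i,j\}$ with $i<j$, a net joins offset $0$ in row $i$ to offset $c$ in row $j$.

This net has horizontal length $0$ if exactly one of the two cells is flipped, and $c$ otherwise. If the flipped cells define a cut with $x$ edges, the netlength is therefore

$$V+c(m-x),\qquad\text{where }V\le km .$$

The same formula holds if each cell is replaced by two unit cells that occupy the sites $0$ and $c$ in either order. For $c=1$ these two sites form one segment. As the maximum cut problem is *NP*-hard [9], the first assertion follows.

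For (i) and (iii) take $c=k$, and for (ii) take $c=1$. In each case the optimum is at most $2cm$. A $(1+\varepsilon)$-approximation thus loses at most $2\varepsilon m$ cut edges. A maximum cut has at least $m/2$ edges, so we would obtain an approximation scheme for the maximum cut problem. This is impossible unless $\mathrm P=\mathrm{NP}$ [13]. □

By the first assertion, the running time cannot be made polynomial in $1/\varepsilon$ unless $\mathrm P=\mathrm{NP}$ [10]. If $d$ is unbounded, a single full row of unit cells encodes the minimum linear arrangement problem. That problem has no polynomial-time approximation scheme unless *NP*-complete problems can be solved in randomized subexponential time [1].

We do not know whether the exponent of $n$ can be made independent of $\varepsilon$ for $d\ge1$, or whether the scheme extends to cells spanning several rows.
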